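# Graphical Newton in Small Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Newton step of an optimal control problem can be computed in time linear in the horizon $T$, by storing the trajectory and a factorization. We determine its cost when only $S$ real numbers can be stored. In our model the stage functions are black boxes, arithmetic is exact, the output is write-only, and a deterministic algorithm may apply any $C^1$ operation or comparison to its registers. With $d$ states, and $S$ at least a fixed polynomial in the state and control dimensions, the optimal number of calls is $\Theta(T\rho^2)$, where $\rho=\min\{d,\,1+\log T/\log S\}$. The gradient needs only $O(T\rho)$ calls. For fixed such $S$ and $T\to\infty$, the cost per stage lies between $d(d-1)$ and $(d+1)(d+2)$. In the same model, there are computational graphs of size $N$ and tree-width at most five on which a linear number of calls requires memory $N^{\Omega(1)}$.

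## I. Introduction

Srinivasan and Todorov [1] showed that the Newton step can be computed in time linear in the size of a computational graph of bounded tree-width. Their algorithm keeps the state and the multiplier of every node, together with a factorization of the Karush-Kuhn-Tucker [KKT] matrix. Its memory is therefore also linear in the size of the graph.

The basic example is the optimal control objective,

$$J(u_1,\dots,u_T)=\sum_{t=1}^{T}l_t(x_t,u_t),\qquad x_1=0,\quad x_{t+1}\leftarrow f_t(x_t,u_t),\tag{1}$$

with $x_t\in\mathbb R^d$ and $u_t\in\mathbb R^m$. Evaluating $J$ takes one sweep over the stages, in memory independent of $T$. We ask how far the memory of the Newton step can be reduced, and how many sweeps must be paid for the reduction.

**Automatic Differentiation:** For gradients, the standard remedy is checkpointing, which stores a few states and recomputes the others. Binomial schedules are optimal among checkpointing schedules [2], [3]. With $K\ge\log^2T$ checkpoints they use $O(1+\log T/\log K)$ sweeps.

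**Dynamic Programming:** The stagewise Newton method [4], [5] runs forward for the states, backward for the Riccati recursion, and forward again for the step. The closest earlier work is that of Sternberg and Griewank [6], who introduced nested checkpointing for this triple sweep and studied its schedules. Nesting one reversal inside another suggests that the overhead should be squared.

An analysis of schedules cannot show that squaring is necessary. The later sweeps solve linear equations, so an algorithm may combine, invert or re-encode their messages. Indeed, we use this freedom below to remove the growth with $T$ altogether. We know of no earlier lower bound on recomputation for the Newton step that allows such operations.

**Lower Bounds:** We measure memory by the dimension of a differentiable encoding, following Abelson [7] and Luo and Tsitsiklis [8]. Unpredictable labels that force an order of evaluation are familiar from random-oracle pebbling [9]. Cutting a computation at its outputs is a standard device in time-space trade-offs [10]. Using many small instances to defeat additional passes is an idea from streaming [11]. The main new step here is to make two such lower bounds multiply.

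**Overview:** We first give an algorithm with $O((d+m)^2)$ registers that calls each stage at most $(d+1)(d+2)$ times, whatever the horizon. A variant uses more memory and fewer calls.

We then prove a matching lower bound for exact black-box algorithms, in the model of Section II. It holds for scalar controls and positive definite Hessians.

Finally, we carry the bound over to scalar computational graphs of tree-width at most five.

## II. Notation

Translate the controls so that the current iterate is $u=0$. The stage functions are $C^2$, the Hessian $\nabla^2J(0)$ is nonsingular, and the Newton step is $-\nabla^2J(0)^{-1}\nabla J(0)$.

A *call* to stage $t$, at any point $(x,u)$, returns the values and all first and second derivatives of $f_t$ and $l_t$ there.

**Definition 1** (Algorithm). An algorithm with memory $S$ is a finite computation tree acting on $S$ real registers, initially zero. Each node does one of the following.

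1. It replaces the registers by a $C^1$ function of the registers.
2. It branches on whether a register is negative, zero or positive.
3. It calls a specified stage, at a point that is a $C^1$ function of the registers. It then replaces the registers by a $C^1$ function of the registers and the reply.
4. It copies a register to a specified output coordinate. Each output is written once and cannot be read.

Each function need only be defined on an open set containing the arguments that occur.

Only calls are charged. Arithmetic is free, and so is the discrete information held in the position in the tree. Differentiability prevents the packing of many real numbers into one register.

Let $Q(T,d,m,S)$ be the least worst-case number of calls of an algorithm for the Newton step. For $S\ge2$, write

$$\rho=\min\{d,\ 1+\log T/\log S\}.$$

## III. Newton Step

We describe two ways of solving a chain of linear equations from left to right. We then apply them twice, once for the multipliers and once for the step.

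### A. Staircase systems

Consider a square nonsingular system with block rows

$$E_tz_{t-1}+G_tz_t=a_t,\qquad t=1,\dots,T,\tag{2}$$

where $z_0$ is empty. Each block has at most $q$ unknowns and $q$ equations. The system has *excess* at most $d$ if, for every $s$, the number of unknowns in $z_1,\dots,z_s$ exceeds the number of equations in rows $1,\dots,s$ by at most $d$.

A *reader* is a deterministic procedure whose $t$-th step yields the $t$-th term of a sequence. A reader can be copied by copying its registers.

**Lemma 1** (Streaming solution). Suppose that (2) has excess at most $d$, and that its rows have a reader with $R$ registers. Then $z_1,\dots,z_T$ have a reader of each of the following kinds.

- (a) It uses $2R+O(q^2)$ registers and reads each row at most $d+1$ times.
- (b) It uses $2R+O(hbq^2)$ registers and reads each row at most $h+1$ times, for any positive integers $b,h$ with $b^h\ge T$.

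*Proof.* For (a), use the following step.

> **Algorithm 1** (Look-ahead, step $t$)
>
> 1. Read row $t$, and substitute the known value of $z_{t-1}$.
> 2. Copy the reader, and set $s=t$.
> 3. While rows $t,\dots,s$ do not determine $z_t$, increase $s$ and read row $s$ with the copy.
> 4. Yield $z_t$, and discard the copy.

Only the affine space of feasible pairs $(z_t,z_s)$ is stored. Gaussian elimination updates it in $O(q^2)$ registers. By nonsingularity, the loop stops at $s=T$ at the latest.

Suppose that step $t\le s$ reads row $s+1$. Then rows $t,\dots,s$ have a homogeneous solution with $z_{t-1}=0$ and $z_t\ne0$. Extended to the left by zeros, it solves the homogeneous rows $1,\dots,s$. The solutions obtained for different $t$ are independent, because their first nonzero blocks are in different places.

The equations of a nonsingular system are independent, so this solution space has dimension at most $d$. Hence row $s+1$ is read by at most $d$ earlier steps, and once by its own.

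For (b), we use partitioned elimination, as in [12]. Divide the rows into nested blocks of lengths $b^h,b^{h-1},\dots,1$, truncated at $T$. On entering a block $[p,p']$, we know $z_{p-1}$. We also know $z_{p'}$, unless the block is the root.

Pass over the block with a copy of the reader. For each of its at most $b$ children, compute the affine relation between the unknown preceding the child and the last unknown of the child. These relations determine all the end values, since a homogeneous solution vanishing at both ends of the block would extend by zeros to the whole system. For the root, nonsingularity applies directly.

Store these values and enter the children in order. Each row is read once on each of $h$ levels, and once by the main reader. ∎

### B. Nesting

The adjoints of (1) satisfy

$$\lambda_t-(\partial_xf_t)^{\mathsf T}\lambda_{t+1}=\nabla_xl_t\quad(2\le t\le T),\qquad\lambda_{T+1}=0.\tag{3}$$

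Theorem 1 of [1] states that, at a feasible trajectory and with the adjoints as multipliers, the Lagrange-Newton step yields the Newton step. With $L_t=l_t+\lambda_{t+1}^{\mathsf T}f_t$, its equations are

$$\begin{aligned}
\delta x_{t+1}-\partial_xf_t\,\delta x_t-\partial_uf_t\,\delta u_t&=0,\\
\partial^2_{ux}L_t\,\delta x_t+\partial^2_{uu}L_t\,\delta u_t+(\partial_uf_t)^{\mathsf T}\mu_{t+1}&=-\nabla_ul_t,\\
\partial^2_{xx}L_t\,\delta x_t+\partial^2_{xu}L_t\,\delta u_t+(\partial_xf_t)^{\mathsf T}\mu_{t+1}-\mu_t&=-\nabla_xl_t\quad(t\ge2),
\end{aligned}\tag{4}$$

with $\delta x_1=0$ and $\mu_{T+1}=0$. This KKT system is nonsingular, because its constraints have full rank and its reduced Hessian is $\nabla^2J(0)$.

**Theorem 1** (Upper bound). The Newton step can be computed with at most $(k+1)(k+2)$ calls to each stage, and the gradient with at most $k+1$, in either of the following cases.

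- (a) $k=d$, with $O((d+m)^2)$ registers.
- (b) $k$ is any positive integer, with $O(k\lceil T^{1/k}\rceil(d+m)^2)$ registers.

*Proof.* System (3) has the form (2) with $z_t=\lambda_{t+1}$. System (4) has that form with $z_t=(\delta u_t,\delta x_{t+1},\mu_{t+1})$. Place the terminal conditions in row $T$. Both systems then have excess at most $d$, and $q\le3d+m$.

Simulating the dynamics gives a reader for the rows of (3), at one call per row. Lemma 1 turns it into a reader for the adjoints, with at most $k+1$ calls to each stage. This gives the gradient, whose blocks are $\nabla_ul_t+(\partial_uf_t)^{\mathsf T}\lambda_{t+1}$.

Once $\lambda_{t+1}$ is known, one more call to stage $t$ forms row $t$ of (4). We obtain a reader for (4), a full run of which calls each stage at most $k+2$ times.

Apply Lemma 1 to this reader. Each of its steps is executed at most $k+1$ times, and makes the same calls every time. The number of registers grows by a constant factor. ∎

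These algorithms use $O((d+m)^3)$ flops per call. Thus, for fixed dimensions, linear time is compatible with a constant number of registers.

The Gauss-Newton step omits $\lambda_{t+1}^{\mathsf T}\partial^2f_t$ from (4). When its system is nonsingular, one application of Lemma 1 computes it with $k+1$ calls per stage. The square in Theorem 1 comes from the adjoints in the KKT matrix. We show next that it cannot be avoided.

## IV. Lower Bound

Fix integers $h\ge1$ and $b\ge2$, and a positive multiple $n$ of $b^{2h+1}$. Call $1,\dots,n$ the *positions*. A *block* of level $j$ is an interval $\{ib^j+1,\dots,(i+1)b^j\}$. Its children are the $b$ blocks of level $j-1$ that it contains. Write $e(B)$ for the last position of a block $B$.

Blocks of levels $1,\dots,h$ are *fine*, and blocks of levels $h+1,\dots,2h$ are *coarse*. Each coarse level will force one traversal of the KKT matrix. The fine levels will make each traversal cost $h+1$ sweeps.

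### A. Hard instances

The parameters $\theta$ consist of keys $\kappa_2,\dots,\kappa_n$, a number $r_t$ for each position, and a number $s_B$ for each fine block. Set $\kappa_1=\kappa_{n+1}=0$. The $r_t$ are positive and pairwise distinct, and the $s_B$ are small.

The state consists of a key and accumulators $p_1,\dots,p_h$. Position $t$ comprises the following stages, each with one scalar control. Costs are evaluated before the update.

- There is a main stage with control $u_t$. Its cost is $\frac12r_tu_t^2-u_t$. It adds $u_t+\frac12u_t^2$ to every accumulator.
- There is then a closing stage, with control $v_B$, for each fine block $B$ ending at $t$. Let $j$ be the level of $B$. The cost is $s_Bp_j+\frac12(v_B-p_j)^2$, and the update is $p_j\leftarrow v_B$. If $t$ also ends a block of level $h+j$, the cost is instead $s_Bp_j+\frac12p_j^2+\frac12v_B^2$, and the update is $p_j\leftarrow0$.

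The last stage of position $t$ sets the key to $\kappa_{t+1}$. Coordinates not mentioned are unchanged.

There are at most $n(1+2/b)$ stages. Longer horizons are obtained by appending idle stages to position $n$, and larger dimensions by adding idle coordinates. An idle control $v$ has cost $\frac12v^2$.

Let $y\in\mathbb R^n$ be the part of the Newton step belonging to the main controls. Put

$$D_t=r_t+\sum_{\text{fine }B\ni t}s_B,\qquad c=b^{-h}.$$

**Lemma 2** (Reduced system). For small $s$, the Hessian is positive definite, and

$$Hy=g,\qquad H=\operatorname{diag}(D)+c\sum_{C\text{ coarse}}\mathbf 1_C\mathbf 1_C^{\mathsf T}.\tag{5}$$

The vector $g$ is an affine function of $s$ alone. It is constant on each level-one block, and equals $\mathbf 1$ at $s=0$.

*Proof.* Write $U_B=\sum_{t\in B}u_t$. Fix a block $C$ of level $h+j$, and let $B_1,\dots,B_L$ be its level-$j$ blocks, so that $L=b^h$. Put $v_i=v_{B_i}$ and $v_0=0$. When $B_i$ closes,

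$$p_j=v_{i-1}+U_{B_i}+\tfrac12\sum_{t\in B_i}u_t^2.$$

For $i<L$, make the invertible change of variables $\epsilon_i=v_i-v_{i-1}-U_{B_i}$. To second order, these closing stages contribute

$$\sum_is_{B_i}\Big(\sum_{a\le i}U_{B_a}+\sum_{a<i}\epsilon_a+\tfrac12\sum_{t\in B_i}u_t^2\Big)+\tfrac12\sum_{i<L}\epsilon_i^2+\tfrac12\Big(U_C+\sum_{i<L}\epsilon_i\Big)^2+\tfrac12v_L^2.$$

The full quadratic model is therefore strictly convex when all $D_t>0$. Minimize it over the $\epsilon_i$ and $v_L$. Besides the diagonal terms, this leaves $U_C^2/(2L)$, terms bilinear in $s$ and the $U_{B_i}$, and a constant. Adding the main costs gives (5). ∎

For a coarse block $C$, let $H_C$ be the matrix on $C$ formed as in (5), using only the coarse blocks contained in $C$. Then $H_C=K+c\mathbf 1\mathbf 1^{\mathsf T}$. Here $K$ is diagonal at level $h+1$, and otherwise is the direct sum of the children's matrices. With $w=K^{-1}\mathbf 1$,

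$$H_C^{-1}=K^{-1}-\frac{c\,ww^{\mathsf T}}{1+c\mathbf 1^{\mathsf T}w},\qquad H_C^{-1}\mathbf 1=\frac{w}{1+c\mathbf 1^{\mathsf T}w}.$$

By induction, $H_C^{-1}\mathbf 1$ is positive and every off-diagonal entry of $H_C^{-1}$ is negative. We restrict $\theta$ to a nonempty open set $\Omega$ on which $D>0$, $y>0$, and the $r_t$ are distinct.

For any block $A$, put

$$\zeta_A=c\sum_{\text{coarse }C'\supseteq A}\mathbf 1_{C'}^{\mathsf T}y.$$

**Lemma 3** (Sensitivity). Let $C$ be a coarse block with parent $A$, and let $t\in C$. Let $X$ be a subset of a level-one block of $C$ that does not contain $t$. Let $\delta$ be a first-order variation of $r$ that leaves $\zeta_A$ unchanged, and whose restriction to $C$ is supported on $X$. Then $\delta$ changes $y_t$ if

$$\sum_{i\in X}\delta_iD_i^{-2}\ne0.\tag{6}$$

*Proof.* The rows of (5) in $C$ read $H_Cy_C=g_C-\zeta_A\mathbf 1$. The variation of $y_t$ is therefore

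$$-\sum_{i\in X}(H_C^{-1})_{ti}\,y_i\,\delta_i.$$

Within a level-one block, the coarse terms and $g$ are constant. Hence $D_iy_i$ is constant on $X$. Applying the same observation to column $t$ of $H_C^{-1}$ shows that $D_i(H_C^{-1})_{ti}$ is constant on $X$. Both constants are nonzero. ∎

### B. Reads

The *nominal point* of a stage in position $t$ has key $\kappa_t$, with all other state coordinates and the control equal to zero. Answer a call at the nominal point using the functions above. Answer every other call with zeros.

For each $\theta$, an algorithm makes finitely many calls. By Hermite interpolation, there are polynomial stage functions that agree with all the replies and have the prescribed values and derivatives at all nominal points. Their trajectory is the nominal one, and their Newton step is that of Lemma 2. A correct algorithm must therefore output $y(\theta)$.

We may shrink $\Omega$ so that the algorithm follows one path throughout it. At a branch, the tested continuous function either vanishes identically or has a fixed nonzero sign on a smaller open set. In the same way, each call can be made nominal everywhere or nowhere on $\Omega$.

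A nominal call to a stage of position $t$ is a *read* of $t$. Time means the number of steps along the fixed path. The registers are now $C^1$ functions of $\theta$, and the following hold.

- **(R1)** Just before a read of $t$, the key $\kappa_t$ is a $C^1$ function of the registers.
- **(R2)** The reply to a read of $t$ depends only on $\kappa_t$, $\kappa_{t+1}$, $r_t$, and the $s_B$ with $e(B)=t$. Every other reply is constant.

The rest of the argument uses only these facts and the reduced system of Lemma 2. It involves finitely many continuous matrix functions of $\theta$, indexed by choices of times and positions. We shrink $\Omega$ once more so that each has constant rank. This is possible because the set on which a continuous matrix has its largest rank is open.

A position $t$ is an *entry* of a time interval if it is read in that interval, and its first read there is not preceded in the interval by a read of $t-1$.

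**Lemma 4** (Entries). Every time interval has at most $S+1$ entries.

*Proof.* Otherwise there are more than $S$ entries other than position $1$. Some nonzero variation of their keys leaves the registers at the start of the interval unchanged to first order.

We show inductively that the registers remain unchanged. At a read of $t$, (R1) gives $\delta\kappa_t=0$. If $t+1$ is not an entry, then $\delta\kappa_{t+1}=0$ by construction. If it is an entry, it has already been read in the interval, so again $\delta\kappa_{t+1}=0$. By (R2), the reply is unchanged.

Every entry is eventually read. Thus all the key variations vanish, a contradiction. ∎

### C. Obstructions

For a block $C$, let $\tau_C$ be the first time at which some $y_t$ with $t\in C$ is written. Let $t_C$ be that position. If $C$ is coarse and has parent $A$, its *period* is

$$\mathcal J_C=(\tau_A,\tau_C].$$

The periods of distinct nested blocks are disjoint. Set

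$$M=2h(2S+2)+1\le9hS.$$

The next definition describes an algorithm that finishes with many $r_t$ too early, before it reads the $s_B$ with which they must be combined.

**Definition 2** (Obstruction). An obstruction for a coarse block $C$ consists of

1. at most $2h$ disjoint time intervals in $\mathcal J_C$, called *phases*;
2. distinct fine blocks $B_1,\dots,B_M\subset C$ of the same level;
3. sets $X_i\subseteq B_i$ of size $M$, each inside a level-one block that does not contain $t_C$.

Every read of $X_i$ during $\mathcal J_C$ must lie in a phase. It must also precede all reads of $e(B_i),e(B_{i+1}),\dots,e(B_M)$ in that phase.

**Lemma 5** (Obstructions are rare). Let $A$ have level between $h+2$ and $2h+1$. At most $S+1$ children of $A$ have obstructions.

*Proof.* Suppose that $C_1,\dots,C_{S+2}$ have obstructions, with $\tau_{C_1}<\dots<\tau_{C_{S+2}}$. Add $S+2$ registers that retain the outputs $y_{t_{C_a}}$ once they are written. There are now $2S+2$ registers.

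*Step 1: one child.* Fix one of these children $C$, with its obstruction. Let $\Phi(\theta)$ list the registers at the starts of the phases. It has at most $M-1$ components. Hence, for some $i$, the column $\partial\Phi/\partial s_{B_i}$ lies in the span of the columns $\partial\Phi/\partial s_{B_j}$ with $j>i$.

By the constant rank theorem, there is a curve in $\Omega$ along which $\Phi$ is constant, only $s_{B_i},\dots,s_{B_M}$ move, and $s_{B_i}$ ranges over an interval.

In each phase that reads $X_i$, take the initial segment ending at the last read of $X_i$. Call it a *window*. No moving parameter is read in a window, and the registers at its start are constant along the curve. So the whole computation in the window is constant along the curve.

Linearize the steps of each window, starting from zero variation of the registers. This gives a linear map from variations of $(r_t)_{t\in X_i}$ to variations of the registers at the end of the window. Stack these maps into a matrix $\Lambda$. It is constant along the curve. It has $M$ columns and at most $M-1$ rows, so we can fix $\delta\ne0$ in its kernel.

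For $t\in X_i$ we have $D_t=r_t+\sigma$, where $\sigma$ is the sum of $s_B$ over the fine blocks containing $X_i$. Along the curve, $\sigma$ ranges over an interval. The rational function

$$\sigma\longmapsto\sum_{t\in X_i}\frac{\delta_t}{(r_t+\sigma)^2}$$

is nonzero, since the $r_t$ are distinct. At some point of the curve, therefore, appending the row $(D_t^{-2})_{t\in X_i}$ increases the rank of $\Lambda$. By constant rank, it does so throughout $\Omega$.

Thus, at every point of $\Omega$, some variation supported on $X_i$ lies in $\ker\Lambda$ and satisfies (6). Propagate it through the linearized computation, starting from zero variation at time $\tau_A$. It enters only during the windows, and vanishes at the end of each. Its effect at time $\tau_C$ is zero.

*Step 2: combining the children.* Fix $\theta\in\Omega$, and let $\delta^{(a)}$ be the variation just obtained for $C_a$. Choose a nontrivial combination

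$$\delta=\sum_{a=1}^{S+2}\alpha_a\delta^{(a)}$$

that leaves unchanged both $\zeta_A$ and the $S$ original registers at time $\tau_A$. These are $S+1$ linear conditions. At that time each added register is zero or is a copy of an original register, so it too is unchanged.

Let $a_0$ be the least index with $\alpha_{a_0}\ne0$, and put $t=t_{C_{a_0}}$. For every $a\ge a_0$, the propagation of $\delta^{(a)}$ from time $\tau_A$ vanishes at time $\tau_{C_a}$. In particular it vanishes in the register retaining $y_t$, which has already been written. By linearity, $\delta$ leaves the output $y_t$ unchanged.

However, the restriction of $\delta$ to $C_{a_0}$ is $\alpha_{a_0}\delta^{(a_0)}$, which satisfies (6). This contradicts Lemma 3. ∎

### D. Counting

**Lemma 6** (Cost of a period). Let $C$ be a coarse block with no obstruction. All but a fraction $(2hM^2+1)/b$ of its positions are read at least $h+1$ times during $\mathcal J_C$.

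*Proof.* For each block $E\subseteq C$ of level $1,\dots,h+1$, we define a family $\mathcal P(E)$ of disjoint phases. It covers all reads of $E$ in $\mathcal J_C$.

At level $h+1$, put $\mathcal P(E)=\{\mathcal J_C\}$. For a child $B$ of $E$, keep the phases of $\mathcal P(E)$ that read some position of $B$. Split each just after its first read of $e(B)$, if there is one. The pieces form $\mathcal P(B)$.

For $t\in E$, let $\nu_E(t)$ be the number of phases in $\mathcal P(E)$ that read $t$.

*One level.* Suppose that $E$ has level at least two and $|\mathcal P(E)|\le2h$. For each phase, mark its entries. Also mark every position $t$ such that the phase reads $t-1$ but not $t$.

Each maximal interval of positions read in a phase begins with an entry. By Lemma 4, there are at most $2h(2S+2)=M-1$ marks in all.

Call a child of $E$ *clean* if it has no marked position. The clean children form at most $M$ runs of consecutive blocks. Within a run, each phase reads either no position or every position. In the latter case, the first reads occur in increasing order. In particular,

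$$|\mathcal P(B)|\le2\nu_E(t)\qquad\text{for clean }B\text{ and }t\in B.\tag{7}$$

A position $t$ of a clean child $B$ is *repeated* if some phase reads it after the first read of $e(B)$ in that phase. Both pieces of that phase then read $t$, so

$$\nu_E(t)\ge1,\qquad\nu_B(t)\ge\nu_E(t)+1.\tag{8}$$

Call a clean child $B$ *lazy* if one of its level-one blocks, not containing $t_C$, has more than $M$ unrepeated positions. We can then choose $M$ of these positions different from $e(B)$.

No run contains $M$ lazy children. Otherwise, list them from left to right as $B_1,\dots,B_M$, with the chosen sets $X_i$. In each phase, all reads of $X_i$ precede the first read of $e(B_i)$. That read in turn precedes the first reads of the later ends. This is an obstruction.

Thus at most $M-1$ children are not clean, and at most $M(M-1)$ are lazy. In each remaining child, at most a fraction $M/b$ of the positions are unrepeated and outside the level-one block of $t_C$. Apart from that block, the fraction of positions of $E$ for which (7) or (8) fails is at most

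$$\frac{(M-1)+M(M-1)+M}{b}\le\frac{2M^2}{b}.$$

*All levels.* Choose $t\in C$ uniformly, and descend through its blocks from level $h+1$ to level one. Stop successfully as soon as $\nu_E(t)\ge h+1$.

Until then, (7) preserves the condition $|\mathcal P(E)|\le2h$. By (8), the count starts at one and increases in each of the $h$ descents. Each descent fails with probability at most $2M^2/b$. The level-one block of $t_C$ has probability at most $1/b$. A union bound finishes the proof. ∎

**Lemma 7** (Total cost). Every algorithm with memory $S$ that is correct on the hard instances makes, on one of them, at least

$$\Big(1-\frac{243\,h^3S^2}{b}\Big)\,h(h+1)\,n$$

calls.

*Proof.* Choose a position $t$ uniformly, and fix a coarse level. By Lemma 5, the block $C$ of that level containing $t$ has an obstruction with probability at most $(S+1)/b$. By Lemma 6, position $t$ is therefore read at least $h+1$ times in $\mathcal J_C$, except with probability at most

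$$\frac{2hM^2+S+2}{b}\le\frac{3hM^2}{b}\le\frac{243h^3S^2}{b}.$$

The periods of the $h$ coarse blocks containing $t$ are disjoint. Add their contributions and average over $t$. ∎

**Theorem 2** (Lower bound). The following hold for all $d,m\ge1$, even if the stage functions are polynomials and $\nabla^2J(0)$ is positive definite.

- (a) If $S\ge\max\{d,2\}$, then $Q(T,d,m,S)=\Omega(T\rho^2)$, with an absolute constant.
- (b) For every fixed $S$, we have $\liminf_{T\to\infty}Q(T,d,m,S)/T\ge d(d-1)$.

*Proof.* Every stage must be called, since its cost could contain an unknown linear term in the control. Hence $Q\ge T$.

For (a), set $b=S^{14}$. Let $h\le d-1$ be the largest nonnegative integer with $2b^{2h+1}\le T$, taking $h=0$ if there is none. Either $h=d-1$ or $T<2b^{2h+3}$. In both cases $\rho\le44(h+1)$.

If $h=0$, the bound $Q\ge T$ suffices. Otherwise, choose a multiple $n$ of $b^{2h+1}$ between $T/4$ and $T/2$. Since $h\le S$, we have $243h^3S^2/b<1/2$. Lemma 7 gives $Q\ge h(h+1)T/8$.

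For (b), we may assume $d\ge2$. Take $h=d-1$, fix $b$, and choose the largest admissible $n$ with $n(1+2/b)\le T$. Apply Lemma 7, let $T\to\infty$, and then let $b\to\infty$. ∎

**Corollary 1** (Trade-off). There is an absolute constant $K_0$ such that, for $S\ge K_0(d+m)^6$,

$$Q(T,d,m,S)=\Theta(T\rho^2),$$

while the gradient can be computed with $O(T\rho)$ calls.

*Proof.* Theorem 2 gives the lower bound. If $\rho=d$, use Theorem 1(a). Otherwise use Theorem 1(b) with $k=\lceil2\rho\rceil\le2d$. Then $T^{1/k}\le\sqrt S$, so the memory used is $O((d+m)^3\sqrt S)$. This is at most $S$ when $K_0$ is large enough. ∎

## V. Bounded Tree-width

By Theorem 1, a chain of bounded dimension admits a linear-time Newton step in constant memory. We now show that bounded tree-width does not suffice.

As in [1], each non-input node $v$ has a function $\varphi_v$ of its parents. Each node also has a local objective $l_v$, which depends on the node and its parents. A call now evaluates one such function with its first two derivatives. Definition 1 is otherwise unchanged. Tree-width refers to the moralized graph, in which the parents of each node are joined.

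For $n$ a power of two, define $\mathcal G_n$ with the following scalar nodes.

- There are inputs $u_1,\dots,u_n$.
- There is a chain $u_1\to k_1\to k_2\to\dots\to k_n$.
- There is a node $p_I$ for each dyadic interval $I$. The parents of $p_{\{t\}}$ are $u_t$ and $k_t$. If $I$ has left and right halves $I'$ and $I''$, the parents of $p_I$ are $p_{I'}$, $p_{I''}$ and $k_{e(I)}$.

The graph has $N=4n-1$ nodes.

**Theorem 3** (Tree-width five). The graph $\mathcal G_n$ has tree-width at most five. For an absolute constant $K_1$ and $K_1\log^6N\le S\le N$, the objective can be computed with $O(N)$ calls, and its gradient with $O(N\log N/\log S)$ calls. The optimal worst-case number of calls for the Newton step is

$$\Theta\!\left(N\Big(\frac{\log N}{\log S}\Big)^2\right).$$

In particular, a Newton algorithm making $O(N)$ calls needs $N^{\Omega(1)}$ registers.

*Proof.* Index a tree decomposition by the dyadic intervals. A leaf has the bag $\{p_{\{t\}},u_t,k_{t-1},k_t\}$. An interval $I$ with halves $I',I''$ has the bag

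$$\{p_I,\ p_{I'},\ p_{I''},\ k_{\min I-1},\ k_{e(I')},\ k_{e(I)}\}.$$

Omit $k_0$ throughout. Every node lies in a bag with all its parents. The node $p_I$ occurs only in the bags of $I$ and of the interval directly above it. The node $k_t$ occurs in the bags of the intervals that end at $t$, start at $t+1$, or split between these positions. These bags form a subtree, so the width is at most five.

For the upper bounds, group $u_t$, $k_t$ and the $p_I$ with $e(I)=t$ into stage $t$. The state consists of the last key and at most $\log_2n$ values $p_I$ that are still to be used. This is problem (1), with $m=1$ and $d\le1+\log_2n$.

By the chain rule, a stage call needs one call to each of its local functions and $O(d^3)$ registers. Theorem 1(b) bounds the calls to every stage separately. Apply it with $k=\lceil2\log N/\log S\rceil$.

For the lower bound, take a power of two $b\in[S^{14},2S^{14})$. Let $h$ be the largest integer with $b^{2h+1}\le n$. If $h<1$, then $\log N/\log S=O(1)$, and it suffices that every leaf objective must be called.

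Otherwise, set $\varphi_{k_1}=0$. Prescribe the values and derivatives at the nominal points by

$$\varphi_{k_{t+1}}=\kappa_{t+1},\qquad\varphi_{p_{\{t\}}}=u_t+\tfrac12u_t^2,\qquad\varphi_{p_I}=p_{I'}+p_{I''}.$$

The local objective is $\frac12r_tu_t^2-u_t$ at a leaf, $s_Bp_B$ at a fine block, and $\frac c2p_C^2$ at a coarse block. All other local objectives vanish. As before, answer calls away from the nominal points with zeros.

The Newton step satisfies (5), with $g_t=1-\sum_{\text{fine }B\ni t}s_B$. Count as a read of $t$ every nominal call to $\varphi_{k_{t+1}}$, or to a function at a node $p_I$ with $e(I)=t$. Then (R1) and (R2) hold, so the proof of Lemma 7 applies.

Since $h\le S$, at least $h(h+1)n/2$ calls are needed. Here $h=\Theta(\log N/\log S)$. The last assertion follows because the optimal number of calls cannot increase with $S$. ∎

## VI. Discussion

In exact arithmetic, the memory used by Graphical Newton on a chain can be made independent of the horizon. For long horizons, the optimal price in our model is $d^2+O(d)$ sweeps. With more memory, the price is the square of the overhead that suffices for the gradient. On general graphs of bounded tree-width, the linear run-time of [1] cannot be retained with subpolynomial memory.

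The lower bounds concern exact steps and black-box local functions. They do not cover approximate steps, algorithms that use formulas for the dynamics to run them backward, or algorithms that use the output array as free workspace.

Algorithm 1 relies on exact rank decisions. When the transitions are invertible it reduces to shooting, which can be numerically unstable. We do not know whether a stable method can keep both the memory and the number of sweeps independent of the horizon.
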